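# How Many Principal Components Can the Wald Test in Functional Linear Quantile Regression Carry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted Wald test of Li, Wang, Maity and Staicu assesses whether the slope of a functional linear quantile regression is the same at several quantile levels. Its chi-square calibration was derived for a fixed number $K$ of principal components. We determine how large $K$ can be. For Gaussian data on a common grid, the null distribution depends on the curves only through $K$, whatever their rank, covariance and noise level. We then expand the statistic for Gaussian scores and diverging $K$. With Hendricks–Koenker density estimates of bandwidth $h$, and $K$ polynomially smaller than $nh$, the test keeps its size if and only if $K=o\{(nh)^{2/3}\}$. For the customary Hall–Sheather bandwidth the threshold is $n^{4/9}$. The limiting size is explicit at the threshold and equals one beyond it. With known densities the threshold is $n^{2/3}$, and a simple modification of the test attains it.

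## 1. Introduction

Regression on a functional covariate is usually carried out on a finite number $K$ of functional principal component (fPC) scores. This number is chosen to describe the curves well, with little regard for the inference that follows. It is therefore important to know how many components a given test can accommodate.

Functional linear quantile regression goes back to Cardot et al. [8]. Kato [17] obtained sharp rates for the estimator based on fPC scores. Li et al. [21] proposed an adjusted Wald test for the hypothesis that the slope is constant over several quantile levels. It applies the statistic of Koenker and Bassett [19] to the estimated scores, with conditional densities estimated by the difference quotients of Hendricks and Koenker [16]. Their theory assumes a covariate of fixed finite rank.

The simulations in [21] contain two unexplained findings. The test keeps its size in large samples when the rank assumption is violated. Yet the Wald test applied to the 100 raw measurements of each curve rejects a true null hypothesis with frequency 1.000, even at $n=5000$. Li et al. ascribe this failure to correlation among the measurements. The statistic, however, is invariant under nonsingular linear transformations of the regressors. We ask what does determine the size of the test, and at what point the test breaks down.

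Available theory does not answer this question. Normal approximations for regression quantiles of growing dimension require roughly $K^3=o(n)$, up to logarithms [15, 23, 26]. Smoothing the loss improves this to $K^{8/3}=o(n)$ for linear functionals [14]. These conditions are only sufficient. The accuracy of difference quotient studentization has been studied in fixed dimension [25]. For $K$ proportional to $n$, limits of the estimation error and of the coverage of a single fit are known [3, 10, 11], but they do not resolve the fluctuations of a statistic that combines several fits. The closest results in spirit are Portnoy's condition $K=o(n^{2/3})$ for likelihood ratio tests in exponential families [24], and the failure of least squares sandwich estimators when $K$ is proportional to $n$ [9].

We obtain three results. First, for Gaussian data the statistic is an exact pivot given $K$. This removes the rank assumption and yields a test that is valid in finite samples. Second, with known densities the statistic is a chi-square variable plus an explicit multiple of $K^2/n$, so its threshold is $n^{2/3}$. Third, the Hendricks–Koenker weights add a positive term of order $K^2/(nh)$, which lowers the threshold to $(nh)^{2/3}$. The cause is Jensen's inequality: each weight is the reciprocal of a noisy spacing.

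The Bahadur representation is too coarse for these results. At $K=n^{4/9}$ its remainder bound exceeds the difference between the two slopes that define the weights. We work instead with the exact joint density of the regression quantile and its dual solution. This builds on the finite sample density of Koenker and Bassett [18], and is related to the analysis of random convex programs in [1] and to the Kac–Rice bounds of Asgari et al. [2]. The latter concern smooth losses and are accurate up to a factor $e^{o(n)}$, whereas we need a polynomial factor. The product law with which we compare is the one suggested by [10]. The invariance argument behind the first result is due to Läuter [20], and the use of nonexpansive iterations to prove stability is borrowed from [13].

Section 2 defines the statistics, and Section 3 states the results. Section 4 evaluates them in the setting of [21]. All proofs are in Section 5.

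## 2. Methodology

### 2.1. Statistical framework

We observe independent copies $(Y_i,W_i)$, $i\le n$, of a response and a discretized curve, where $W_{ij}=X_i(t_j)+e_{ij}$ for $j\le m$. Fix levels $0<\tau_1<\dots<\tau_L<1$ with $L\ge2$. The null hypothesis is that the quantile slope $\beta(\cdot,\tau_\ell)$ does not depend on $\ell$. We study the size of the test in the location model
$$
Y_i=\beta_0+\int_0^1\beta(t)X_i(t)\,dt+\varepsilon_i, \tag{1}
$$
where $X_i$, $e_i$ and $\varepsilon_i$ are independent.

The scores have the form $\xi_i=C^T(W_i-\bar W)\in\mathbb R^K$. The number $K$ and the $m\times K$ matrix $C$ may be any measurable functions of the sample mean and sample covariance of the $W_i$. We require that $1\le K\le n-2$ and that the scores span $\mathbb R^K$. This covers the raw measurements, their principal components, and fPC scores obtained from a common linear smoother or a smoothed covariance. It also covers the choice of $K$ by percentage of variance explained. It does not cover subject-specific grids or smoothing parameters.

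### 2.2. Estimation procedure

Put $z_i=(1,\xi_i^T)^T$ and $\rho_\tau(t)=t\{\tau-1(t<0)\}$. Let $\widehat\theta(\tau)$ minimize $\mathcal L_\tau(\theta)=\sum_i\rho_\tau(Y_i-z_i^T\theta)$. Write $b_\ell$ for the slope part of $\widehat\theta(\tau_\ell)$, and stack the $b_\ell$ into $\widehat b$.

For bandwidths $h_\ell$, the Hendricks–Koenker weights are
$$
\widehat f_{i\ell}=\frac{2h_\ell}{d_{i\ell}}1(d_{i\ell}>0),\qquad d_{i\ell}=z_i^T\{\widehat\theta(\tau_\ell+h_\ell)-\widehat\theta(\tau_\ell-h_\ell)\}.
$$
Let $\widehat D_0=n^{-1}\sum_i z_iz_i^T$ and $\widehat D_\ell=n^{-1}\sum_i\widehat f_{i\ell}z_iz_i^T$. Let $\Sigma=(\sigma_{k\ell})$, where $\sigma_{k\ell}=\min(\tau_k,\tau_\ell)-\tau_k\tau_\ell$. The $(k,\ell)$ block of $\widehat\Gamma$ is the lower right $K\times K$ block of $\sigma_{k\ell}\widehat D_k^{-1}\widehat D_0\widehat D_\ell^{-1}$. With $R_1$ the $(L-1)\times L$ matrix of successive differences and $R=R_1\otimes I_K$, the adjusted Wald statistic is
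$$
T_n=n(R\widehat b)^T(R\widehat\Gamma R^T)^{-1}R\widehat b .
$$
We set $T_n=\infty$ if an inverse does not exist. The reference distribution is chi-square with $\operatorname{rank}(R)=(L-1)K$ degrees of freedom.

We also consider two variants. The oracle statistic $T_n^{\rm o}$ replaces $\widehat f_{i\ell}$ by the true error density at its $\tau_\ell$th quantile. The harmonic statistic $T_n^{\rm h}$ replaces $d_{i\ell}$ by its average over $i$. This amounts to differencing the empirical quantile function of [4].

## 3. Theoretical properties

### 3.1. Exact null distribution

**Theorem 1.** *In model (1), let $X_i$, $e_i$ and $\varepsilon_i$ be Gaussian, with $\operatorname{Var}(\varepsilon_i)>0$. Conditionally on $K$, the statistics $T_n$ and $T_n^{\rm h}$ are distributed as if $\xi_i\sim N(0,I_K)$ and $Y_i\sim N(0,1)$ were all independent.*

Thus the rank, covariance and smoothness of the curves, the grid, the noise and the truncation error affect the size only through $K$. To obtain a valid test, simulate $N$ copies $T^{(j)}$ of the statistic from the standard model in the theorem. Then $\{1+\#(j:T^{(j)}\ge T_n)\}/(N+1)$ is a valid $p$-value for every $n$ and $K$.

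### 3.2. Assumptions

Theorem 1 reduces the functional problem to one with independent Gaussian scores. We treat the latter with general errors and a deterministic sequence $K=K_n$.

- **A1.** The $\xi_i$ are i.i.d. nondegenerate Gaussian vectors, and $Y_i=\beta_0+\xi_i^T\beta+\varepsilon_i$ with i.i.d. errors independent of the scores.
- **A2.** The error distribution $F$ has a positive bounded density $f$ with three bounded derivatives.
- **A3.** $K\le n^{1-\delta}$ for some $\delta>0$.

For the statistics that estimate the density we add a bandwidth condition.

- **B1.** Each $h_\ell$ is a positive constant multiple of $h=n^{-\gamma}$, where $1/7<\gamma<1/2$. Moreover, $K\le n^{1-\gamma-\delta}$ for some $\delta>0$.

The bandwidth of Hall and Sheather [12] has $\gamma=1/3$, and that of Bofinger [5] has $\gamma=1/5$.

Put $q(\tau)=F^{-1}(\tau)$ and $f_\ell=f\{q(\tau_\ell)\}$. Define
$$
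V=\Big(\frac{\sigma_{k\ell}}{f_kf_\ell}\Big),\quad A=R_1^T(R_1VR_1^T)^{-1}R_1,\quad \omega_\ell=(AV)_{\ell\ell},\quad \eta_\ell=-V_{\ell\ell}(\log f)''\{q(\tau_\ell)\}.
$$
Note that $AVA=A$ and $\sum_\ell\omega_\ell=L-1$.

### 3.3. Asymptotic distribution with known densities

**Theorem 2.** *Under A1–A3 there are variables $Q_n\sim\chi^2_{(L-1)K}$ such that*
$$
T_n^{\rm o}=Q_n+C_0\frac{K^2}{n}+o_p\Big(\sqrt K+\frac{K^2}{n}\Big),\qquad
C_0=\sum_{\ell}\omega_\ell\eta_\ell-(L-1)-\frac16\sum_\ell\frac{A_{\ell\ell}}{f_\ell^2}.
$$

The oracle test therefore has the correct limiting size when $K=o(n^{2/3})$. If $C_0\ne0$, this condition is also necessary. The last term of $C_0$ comes from the $K+1$ observations that each regression quantile interpolates.

### 3.4. Adjusted Wald test

**Theorem 3.** *Under A1–A3 and B1, with the same $Q_n$,*
$$
T_n=Q_n+\frac{K^2}{n}\sum_{\ell=1}^L\frac{\omega_\ell}{h_\ell}+o_p\Big(\sqrt K+\frac{K^2}{nh}\Big). \tag{2}
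$$
*If $1/6\le\gamma<1/4$ and $K=o(n^{2/3})$, then $T_n^{\rm h}=Q_n+o_p(\sqrt K)$.*

**Corollary 1.** *Suppose in addition that $f$ is log-concave or that the $h_\ell$ are equal. The test based on $T_n$ with nominal level $\alpha$ has rejection probability*
$$
1-\Phi\{\Phi^{-1}(1-\alpha)-\nu_n\}+o(1),\qquad \nu_n=\frac{K^{3/2}}{n\sqrt{2(L-1)}}\sum_\ell\frac{\omega_\ell}{h_\ell}.
$$
*This tends to $\alpha$ if and only if $K=o\{(nh)^{2/3}\}$. It tends to one if $K/(nh)^{2/3}\to\infty$.*

The threshold is $n^{4/9}$ for the Hall–Sheather bandwidth and $n^{8/15}$ for the Bofinger bandwidth. With the latter bandwidth, the harmonic statistic reaches the oracle threshold $n^{2/3}$. Unlike $T_n$, it is designed for errors whose density does not depend on the covariate.

In the Gaussian functional model, Theorem 1 shows that Corollary 1 describes the rejection probability given $K$, uniformly over $K\le n^{1-\gamma-\delta}$. We make no claim for non-Gaussian scores, or about the chi-square calibration when $K$ is of order $nh$ or larger.

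## 4. Numerical illustration

The following numbers are evaluations of the limiting formulas, not new simulations. Take Gaussian errors and the levels $\{0.1,0.2,0.3,0.4\}$ used in [21]. Then $\omega\approx(0.83,0.86,0.86,0.45)$ and $C_0\approx-8.1$. Hence the oracle test becomes conservative beyond its threshold, and over-rejection is due to the estimated weights.

For the standard Hall–Sheather rule, $\sum_\ell\omega_\ell/h_\ell\approx5.5\,n^{1/3}$. A nominal 5% test then has limiting size 10% at $K\approx0.30\,n^{4/9}$, which is about 13 components when $n=5000$. At this sample size, $K=3$ gives $\nu_n\approx0.04$ and $K=100$ gives $\nu_n\approx7.7$. The rejection frequencies reported in [21] for the rank-three covariate and for the raw measurements are 0.054 and 1.000. The second comparison is only indicative, since $K=100$ is already comparable to $nh_\ell$.

## 5. Proofs

We write $|\cdot|$ for the Euclidean norm and measure matrices in operator norm. The notation $U\prec U'$, or $U=O_\prec(U')$, means that $P(|U|>n^\epsilon U')\le n^{-D}$ for all $\epsilon,D>0$ and large $n$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$.

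Except in the proof of Theorem 1, equivariance allows us to take $\xi_i=x_i\sim N(0,I_K)$ and $Y_i=y_i=\varepsilon_i$. The matrices $\mathbf X$ and $\mathbf Z$ have rows $x_i^T$ and $z_i^T$. Put $\kappa=K/n$ and $e_0=(1,0,\dots,0)^T$.

A generic level $\tau$ may depend on $n$ within a compact subset of $(0,1)$. For such a level write $q=q(\tau)$, $\theta_\tau=qe_0$ and $\psi_i=\tau-1(y_i\le q)$. If $S$ is the sample covariance of the $x_i$ with divisor $n$, then $S-I$ and $\widehat D_0-I$ are $O_\prec(\sqrt\kappa)$.

### 5.1. Proofs of the theorems

**Proof of Theorem 1.** Both statistics are unchanged by nonsingular affine transformations of the scores. They are also unchanged when $Y$ is multiplied by a positive number or an affine function of the scores is added to it. Hence they depend only on two objects: the span of the centered score columns, and the normalized least squares residual vector. These form a $K$-dimensional subspace of $\mathbf 1^\perp$ and a unit vector in $\mathbf 1^\perp$ orthogonal to it.

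The matrix with rows $(Y_i,W_i^T)$ has i.i.d. Gaussian rows. Its law is therefore invariant under left multiplication by orthogonal matrices that fix $\mathbf 1$. Such a multiplication preserves the sample mean and covariance, hence also $K$ and $C$, and it rotates the pair above. The group acts transitively on pairs of a given dimension. Given $K$, the pair thus has the unique invariant distribution. The same holds in the standard model. ∎

**Proof of Theorem 2.** Let $B=(b_1,\dots,b_L)$ and $M=nB^TSB$, so that $T_n^{\rm o}=\operatorname{tr}(AM)$. Put $\mathcal F=\operatorname{diag}(f_\ell)$. We will construct a $K\times L$ standard Gaussian matrix $\Xi$ and take
$$
Q_n=\operatorname{tr}(A\mathcal F^{-1}\Sigma^{1/2}\Xi^T\Xi\Sigma^{1/2}\mathcal F^{-1}).
$$
This is $\chi^2_{(L-1)K}$, because $\Sigma^{1/2}\mathcal F^{-1}A\mathcal F^{-1}\Sigma^{1/2}$ is a projection of rank $L-1$.

*Step 1 (Few components).* The first lemma collects the bounds that follow from standard empirical process arguments. Put $\mathcal N(\theta)=\sum_i z_i1(y_i\le z_i^T\theta)$ and $\bar{\mathcal N}(\theta)=E\{z_1F(z_1^T\theta)\}$.

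**Lemma 1.** *Assume A1–A3.*

*(a) Uniformly in $\theta$ and $\theta'$,*
$$
\mathcal N(\theta)-\mathcal N(\theta')=n\{\bar{\mathcal N}(\theta)-\bar{\mathcal N}(\theta')\}+O_\prec\{(nK|\theta-\theta'|)^{1/2}+K\},
$$
*and every subgradient of $\mathcal L_\tau$ at $\theta$ equals $\mathcal N(\theta)-\tau\sum_i z_i+O_\prec(K)$.*

*(b) $|\widehat\theta(\tau)-\theta_\tau|\prec\sqrt\kappa$, and $\widehat\theta(\tau)-\theta_\tau=\mathbf Z^T\psi/\{nf(q)\}+O_\prec(\kappa^{3/4})$.*

*(c) Assume B1. Let $\tau_\pm=\tau_\ell\pm h_\ell$, $\Delta=q(\tau_+)-q(\tau_-)$, $\theta^\circ=\widehat\theta(\tau_-)+\Delta e_0$ and $\psi^\circ_i=\tau_+-1(y_i\le z_i^T\theta^\circ)$. Then $|\widehat\theta(\tau_+)-\theta^\circ|\prec\sqrt{\kappa h}$, and*
$$
\widehat\theta(\tau_+)-\theta^\circ=\mathbf Z^T\psi^\circ/(nf_\ell)+o_p(\sqrt{\kappa h}).
$$

Suppose $K\le n^{1/6}$. Let $\Psi$ have as columns the vectors $\psi$ at the $L$ levels, and put $\Xi=\mathbf X\Psi(\Psi^T\Psi)^{-1/2}$. Given $y$, this matrix is standard Gaussian. On the negligible set of $y$ where such a definition fails, we multiply $\mathbf X^T$ by any $L$ orthonormal columns instead; here and below $\mathbf X\Psi$ stands for the $K\times L$ product $\mathbf X^T\Psi$.

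Since $\Psi^T\Psi/n=\Sigma+O_\prec(n^{-1/2})$, Lemma 1(b) gives $T_n^{\rm o}=Q_n+O_\prec(K\kappa^{1/4})=Q_n+o_p(\sqrt K)$. From now on let $K>n^{1/6}$.

*Step 2 (One level).* Almost surely $\widehat\theta(\tau)=(\mu,b^T)^T$ is unique and interpolates exactly $K+1$ observations [18]. It has a dual vector $a\in[\tau-1,\tau]^n$ with $\mathbf Z^Ta=0$. Here $a_i=\tau$ for positive residuals and $a_i=\tau-1$ for negative residuals.

Put $r=|b|$ and $g=\mathbf Xb/r$, so that $\mathbf 1^Ta=g^Ta=0$. Let $\lambda$ be $\sqrt K/|a|$ rounded up to a multiple of $n^{-2}$, and put $c=\lambda r$. Then $\lambda\asymp\sqrt\kappa$ and $c\prec\kappa$.

Given $(\mu,r,\lambda)$, let $\mathbb Q$ be the law of the following scalar triple $(y,g,a)$. Draw $y\sim f$ and $\zeta\sim N(0,1)$ independently, and set
$$
a=\text{the point of }[\tau-1,\tau]\text{ nearest to }(y-\mu+r\zeta)/c,\qquad g=\lambda a-\zeta .
$$

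**Lemma 2.** *Assume A1–A3 and $K>n^{1/6}$.*

*(a) $\max_i|g_i|\prec1$.*

*(b) Let $H(y,g,a)$ be measurable, possibly depending on $(n,\mu,r,\lambda)$, with $|H|\le C(1+|g|)$. Then*
$$
\sum_iH(y_i,g_i,a_i)=n\mathbb QH+O_\prec\{(n\mathbb QH^2)^{1/2}+1\}.
$$

*(c) Let $u,u'\in\mathbb R^n$ be functions of $(\mu,r,y,g,a)$, and let $P_a$ be the projection onto $a^\perp$. Then*
$$
u^T\mathbf X\mathbf X^Tu'=(g^Tu)(g^Tu')+Ku^TP_au'+O_\prec(\sqrt K|P_au||P_au'|).
$$

Let $w=\kappa^{1/3}$ and $\mathcal I=\{i:|y_i-q|\le w\}$. Let $\widetilde\psi$ agree with $\psi$ outside $\mathcal I$, be constant on $\mathcal I$, and sum to zero. This vector depends on $y$ only. Put $G=\mathbf X^T\widetilde\psi$, and let $b^\perp$ be the component of $b$ orthogonal to $G$. Write $\eta=-\tau(1-\tau)(\log f)''(q)/f(q)^2$, and let $\bar\psi$ be the mean of the $\psi_i$.

**Lemma 3.** *Under the conditions of Lemma 2 there is a random number*
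$$
\bar f=f(q)(1-\eta\kappa/2)+O_\prec(\kappa^{3/2}+n^{-1/2})
$$
*such that*
$$
n\bar f(b-b^\perp)=\{1+O_\prec(\sqrt{w/K})\}G,\qquad (n\bar f)^2|b^\perp|^2=K(|a|^2-|\widetilde\psi|^2)+O_\prec(nw\sqrt K).
$$
*Moreover, $|a|^2-|\widetilde\psi|^2\prec nw$ and*
$$
|a|^2=n\tau(1-\tau)-K/6+O_\prec(\sqrt K+K\kappa).
$$
*Finally, for a locally Lipschitz function $\Upsilon$, both $\mu$ and $\mu+\bar x^Tb$ equal*
$$
q+\bar\psi/f(q)+\kappa\Upsilon(\tau)+O_\prec(\kappa^2+\kappa^{1/4}n^{-1/2}). \tag{3}
$$

*Step 3 (Several levels).* We attach the index $\ell$ to the objects of Step 2 and show that the $b_\ell^\perp$ point in independent directions.

At a given level, replace $\rho_\tau(y_i-z_i^T\theta)$ by $\psi_i(y_i-z_i^T\theta)$ for every $i\notin\mathcal I$. By Lemmas 1(b) and 2(a), all fitted values are within $O_\prec(\sqrt\kappa)$ of $q$. Hence w.o.p. the new convex objective agrees with $\mathcal L_\tau$ near $\widehat\theta(\tau)$ and has the same unique minimizer. We may therefore work with the minimizer of the new objective, setting it to zero when it does not exist or is not unique.

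After the change of intercept $\mu'=\mu+\bar x_{\mathcal I}^Tb$, the new objective is
$$
\sum_{i\in\mathcal I}\rho_\tau\{y_i-\mu'-(x_i-\bar x_{\mathcal I})^Tb\}+\sum_{i\notin\mathcal I}\psi_i(y_i-\mu')-G^Tb .
$$
For large $n$ the $L$ windows are disjoint, so every $\widetilde\psi_k$ is constant on every $\mathcal I_\ell$. Given $y$, the centered blocks $(x_i-\bar x_{\mathcal I_\ell})_{i\in\mathcal I_\ell}$ are thus independent of each other and of $(G_1,\dots,G_L)$. Each block is rotation invariant.

Given $y$ and the $G_k$, it follows that the $b_\ell$ are independent and that the direction of $b_\ell^\perp$ is uniform in $G_\ell^\perp$. For $k\ne\ell$ this gives
$$
G_k^Tb_\ell^\perp\prec|G_k||b_\ell^\perp|/\sqrt K,\qquad (b_k^\perp)^Tb_\ell^\perp\prec|b_k^\perp||b_\ell^\perp|/\sqrt K .
$$
Since $|G_k|\prec\sqrt{nK}$ and $n|b_\ell^\perp|\prec\sqrt{nKw}$, Lemma 3 yields
$$
n\bar f_k\bar f_\ell\,b_k^Tb_\ell=G_k^TG_\ell/n+1(k=\ell)\,\kappa(|a_\ell|^2-|\widetilde\psi_\ell|^2)+O_\prec(\sqrt{Kw}). \tag{4}
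$$

Let $\widetilde\Sigma=(\widetilde\psi_k^T\widetilde\psi_\ell/n)$. For $k<\ell$ we have $(\tau_k-\widetilde\psi_{ki})(\widetilde\psi_{\ell i}-\tau_\ell+1)=0$ for every $i$. Summing over $i$ shows that $\widetilde\Sigma_{k\ell}=\sigma_{k\ell}$. On the diagonal, $\widetilde\Sigma-\Sigma=O_\prec(w)$.

The matrix $\Xi=(G_1,\dots,G_L)(n\widetilde\Sigma)^{-1/2}$ is standard Gaussian, and
$$
(G_k^TG_\ell/n)=K\widetilde\Sigma+\Sigma^{1/2}(\Xi^T\Xi-KI)\Sigma^{1/2}+O_\prec(w\sqrt K).
$$
Insert this and the expansion of $|a_\ell|^2$ into (4). With $\bar{\mathcal F}=\operatorname{diag}(\bar f_\ell)$ we obtain
$$
nB^TB=\bar{\mathcal F}^{-1}\{\Sigma^{1/2}\Xi^T\Xi\Sigma^{1/2}-K\kappa I/6\}\bar{\mathcal F}^{-1}+o_p(\sqrt K+K\kappa). \tag{5}
$$

*Step 4 (The sample covariance).* The centered design equals $U(nS)^{1/2}$, where the orthonormal frame $U$ is independent of $S$. By equivariance, $(nS)^{1/2}B$ is a function of $(U,y)$. Write it as $EM^{1/2}$ with $E^TE=I_L$. Then $B^TB=M^{1/2}E^T(nS)^{-1}EM^{1/2}$.

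The inverse of $E^T(nS)^{-1}E$ is standard Wishart with $n-1-K+L$ degrees of freedom [22, Theorem 3.2.11]. It therefore equals $(n-K)\{I+O_p(n^{-1/2})\}$, and
$$
M=(1-\kappa)nB^TB+O_p(K/\sqrt n).
$$
Substitute (5) and the expansion of $\bar f_\ell$ into $\operatorname{tr}(AM)$. The factors $\bar f_\ell$ contribute $K\kappa\sum_\ell\omega_\ell\eta_\ell$. The factor $1-\kappa$ contributes $-K\kappa(L-1)$. The term $K\kappa I/6$ contributes $-K\kappa\sum_\ell A_{\ell\ell}/(6f_\ell^2)$. ∎

**Proof of Theorem 3.** Suppose first that $K\le n^{1/6}$. Lemma 1(c) and $\max_i|z_i|\prec\sqrt K$ show that all weights equal
$$
f_\ell+O(h^2)+O_\prec(K/\sqrt{nh})=f_\ell+o_p(K^{-1/2}),
$$
uniformly in $i$. Both $T_n$ and $T_n^{\rm h}$ are then $T_n^{\rm o}+o_p(\sqrt K)$. From now on let $K>n^{1/6}$.

*Step 1 (The spacings).* Write $d_{i\ell}=d_\ell(1+x_i^Tv_\ell)$, where $d_\ell$ is the difference of the two intercepts. Put $s_\ell^2=K/(2nh_\ell)$ and $s^2=K/(nh)$.

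**Lemma 4.** *Under A1–A3, B1 and $K>n^{1/6}$, we have $|v_\ell|^2=s_\ell^2\{1+o_p(1)\}$ and $v_\ell^Tb_k=o_p(s\sqrt\kappa)$ for all $k,\ell$.*

**Lemma 5.** *Let $\widehat\theta^{(i)}(\tau)$ be the fit without observation $i$. Under the conditions of Lemma 2, $\max_i|z_i^T\{\widehat\theta(\tau)-\widehat\theta^{(i)}(\tau)\}|\prec\kappa$.*

Apply Lemma 1(c) to the sample without observation $i$, which is independent of $x_i$. Together with Lemma 5 this gives $d_{i\ell}=\Delta+O_\prec(\sqrt{\kappa h})$. Lemma 1(c) for the full sample gives the same expansion for $d_\ell$. Hence
$$
|v_\ell|+\max_i|x_i^Tv_\ell|\prec s. \tag{6}
$$
In particular, all spacings are positive w.o.p.

Next subtract (3) at the levels $\tau_\pm$. The terms $\bar\psi/f(q)$ differ by $O_\prec(\sqrt{h/n})$, and $\Delta=2h_\ell/f_\ell+O(h^3)$. Thus
$$
\frac{f_\ell d_\ell}{2h_\ell}-1=O(h^2+\kappa)+O_\prec\Big\{\frac1{\sqrt{nh}}+\frac{\kappa^2}{h}+\frac{\kappa^{1/4}}{h\sqrt n}\Big\}. \tag{7}
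$$
The same holds with $d_\ell$ replaced by the average of the $d_{i\ell}$. If $1/6\le\gamma<1/4$ and $K=o(n^{2/3})$, the right side is $o_p(K^{-1/2})$. Together with Theorem 2, this proves the claim about $T_n^{\rm h}$.

Under B1 alone, the right side of (7) is $o_p(s^2+K^{-1/2})$. For the term $h^2$, use $s^2+K^{-1/2}\ge(nh)^{-1/3}$ and $\gamma>1/7$. The last term equals $(nh^2)^{-1/4}(s^2K^{-1/2})^{1/2}$, and $\gamma<1/2$. The other three terms equal $hs^2$, $sK^{-1/2}$ and $\kappa s^2$.

*Step 2 (The weighted Gram matrix).* Fix a small $\epsilon>0$. Let $\varphi(t)=-\bar t/(1+\bar t)$, where $\bar t$ is $t$ clipped to $[-n^\epsilon s,n^\epsilon s]$. For fixed $v$ and a unit vector $u$, the variable $\varphi(x_i^Tv)(z_i^Tu)^2$ has subexponential norm $O(n^\epsilon s)$. Apply Bernstein's inequality over an $n^{-3}$-net for $v$ and a $1/4$-net for $u$. This shows that w.o.p.
$$
\sup_{|v|\le1}\Big\|n^{-1}\sum_i\varphi(x_i^Tv)z_iz_i^T-E\{\varphi(x_1^Tv)z_1z_1^T\}\Big\|\le Cn^\epsilon s\sqrt{\kappa\log n}.
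$$
Since $s\sqrt\kappa=s^2\sqrt h$, the bound is $o(s^2)$.

For $|v|\le n^{\epsilon/2}s$, we may replace $\varphi(t)$ by $-t+t^2$ in the expectation, again with error $o(s^2)$. Put $\widetilde v_\ell=(0,v_\ell^T)^T$ and $N_\ell=e_0\widetilde v_\ell^T+\widetilde v_\ell e_0^T$. By (6) and the Gaussian moment formulas,
$$
\widehat D_\ell=\frac{2h_\ell}{d_\ell}(\widehat D_0+U_\ell),\qquad U_\ell=-N_\ell+|v_\ell|^2I+2\widetilde v_\ell\widetilde v_\ell^T+o_p(s^2).
$$

*Step 3 (The statistic).* A second order expansion of the inverses gives
$$
(\widehat D_0+U_k)^{-1}\widehat D_0(\widehat D_0+U_\ell)^{-1}=\widehat D_0^{-1}-U_k-U_\ell+N_k^2+N_\ell^2+N_kN_\ell+o_p(s^2).
$$
The lower right blocks of $\widehat D_0^{-1}$, $N_\ell$ and $N_kN_\ell$ are $S^{-1}$, $0$ and $v_kv_\ell^T$. Therefore $\widehat\Gamma=V\otimes S^{-1}+\Omega$, where
$$
\Omega_{k\ell}=V_{k\ell}\{-(s_k^2+s_\ell^2)I+v_kv_\ell^T-v_kv_k^T-v_\ell v_\ell^T\}+o_p(s^2+K^{-1/2}).
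$$
Expanding the remaining inverse yields
$$
T_n=T_n^{\rm o}-n\widehat b^T(A\otimes I)\Omega(A\otimes I)\widehat b+o_p(Ks^2+\sqrt K).
$$
By Lemma 4, the rank one terms in $\Omega$ contribute $o_p(Ks^2)$. By (5), $nB^TB=KV+o_p(K)$. With $\Lambda=\operatorname{diag}(s_\ell^2)$, the multiples of the identity therefore contribute
$$
K\operatorname{tr}\{A(\Lambda V+V\Lambda)AV\}=2K\sum_\ell\omega_\ell s_\ell^2,
$$
up to $o_p(Ks^2)$. Since $K^2/n=o(Ks^2)$, Theorem 2 gives (2). ∎

**Proof of Corollary 1.** We first show that $\sum_\ell\omega_\ell/h_\ell$ is a positive multiple of $1/h$. For equal bandwidths this follows from $\sum_\ell\omega_\ell=L-1$.

In general, $\omega_\ell=1-(V^{-1}\mathbf 1)_\ell/(\mathbf 1^TV^{-1}\mathbf 1)$. Consider the polygon through $(0,0)$, the points $(\tau_k,f_k)$ and $(1,0)$. The tridiagonal form of $\Sigma^{-1}$ shows that $(V^{-1}\mathbf 1)_\ell/f_\ell$ is the decrease of its slope at $\tau_\ell$. If $f$ is log-concave, then $f\circ F^{-1}$ is concave and these decreases are nonnegative. Hence $\omega_\ell\in[0,1]$, which suffices.

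Now argue along subsequences. If $\nu_n\to0$, then (2) gives $T_n=Q_n+o_p(\sqrt K)$. If $\nu_n$ is bounded away from zero, then $K\to\infty$, and the claim follows from (2) and the normal approximation to $Q_n$. ∎

### 5.2. Proofs of lemmas

**Proof of Lemma 1.** (a) We use the relative Vapnik–Chervonenkis inequality [7, Theorem 5.1]. For a class of sets of VC dimension $O(K)$, it implies that
$$
n|P_n(\mathcal S)-P(\mathcal S)|\prec\{nKP(\mathcal S)\}^{1/2}+K
$$
uniformly over the class. Apply it to the sets $\{z^Tu>t,\ z^T\theta'<y\le z^T\theta\}$ with $|u|=1$. They have probability $O(|\theta-\theta'|)$. Integrating over $0<t<\log n$, for both $u$ and $-u$, proves the first claim with $z_i^Tu$ clipped at $\pm\log n$.

It remains to bound the clipped part. The Gaussian operator norm bound and a union bound show that w.o.p.
$$
\|\mathbf Z_{\mathcal J}\|^2\le C(K+\log^2n+|\mathcal J|\log n)\quad\text{for all sets of rows }\mathcal J. \tag{8}
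$$
For $\mathcal J=\{i:|z_i^Tu|>\log n\}$, this forces $|\mathcal J|=O(K)$. Hence $\sum_{i\in\mathcal J}|z_i^Tu|\prec K$. The corresponding expectation is negligible.

Almost surely, at most $K+1$ residuals vanish at any $\theta$. Thus (8) also proves the claim about subgradients.

(b), (c) The Jacobian $E\{z_1z_1^Tf(z_1^T\theta)\}$ of $\bar{\mathcal N}$ equals $f(t)I$ at $te_0$. It is Lipschitz in $\theta$, with a constant free of $K$.

Suppose that $|\theta'-\theta_\tau|\prec\sqrt\kappa$, and that $u=\tau\sum_i z_i-\mathcal N(\theta')$ satisfies $|u|\prec n\varrho$ for some $\varrho\in[\kappa,\sqrt\kappa]$. By (a), w.o.p. all subgradients point outwards on the sphere $|\theta-\theta'|=n^\epsilon\varrho$. Hence $|\widehat\theta(\tau)-\theta'|\prec\varrho$. Applying (a) at $\widehat\theta(\tau)$, where zero is a subgradient, gives
$$
\widehat\theta(\tau)-\theta'=u/\{nf(q)\}+O_\prec(\sqrt{\kappa\varrho}).
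$$
Part (b) is the case $\theta'=\theta_\tau$ and $\varrho=\sqrt\kappa$.

For (c), apply (a) to $\theta^\circ$ and $\widehat\theta(\tau_-)$. This gives
$$
\mathbf Z^T\psi^\circ=2h_\ell\sum_i z_i-n[\bar{\mathcal N}(\theta^\circ)-\bar{\mathcal N}\{\widehat\theta(\tau_-)\}]+O_\prec(\sqrt{nKh}).
$$
The difference in square brackets is $2h_\ell e_0+O_\prec(h\sqrt\kappa)$, and $\sum_i z_i=ne_0+O_\prec(\sqrt{nK})$. We may therefore take $\theta'=\theta^\circ$ and $\varrho=\sqrt{\kappa h}$ at level $\tau_+$. The remainder is smaller than $\varrho$ by the factor $(\kappa/h)^{1/4}\le n^{-\delta/4}$. ∎

**Proof of Lemma 2.** For a set $\mathcal B$ of $K+1$ indices, let $\theta=(\mu,b^T)^T$ interpolate the observations in $\mathcal B$. Put $a_i=\tau-1(y_i<z_i^T\theta)$ for $i\notin\mathcal B$, and determine $a_{\mathcal B}$ from $\mathbf Z^Ta=0$. Almost surely, $\theta=\widehat\theta(\tau)$ exactly when $a\in[\tau-1,\tau]^n$.

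Let $\mathcal E$ be an event that depends on $(\mu,r,y,g,a,\mathbf X\mathbf X^T)$. By Lemma 1(b), we may intersect it with $\{|\mu-q|\le1,\ r\le1\}$. We bound its probability by two changes of variables.

*Step i.* Given $\mathbf X$, substitute $y_{\mathcal B}=\mathbf Z_{\mathcal B}\theta$. The Jacobian is $|\det\mathbf Z_{\mathcal B}|$. Use polar coordinates for $b$. For a fixed direction $b/r$, rotate $\mathbf X$ into $(g,\mathbf X_2)$, which is again standard Gaussian. The integral over directions contributes the surface area $|\mathbb S^{K-1}|$.

*Step ii.* Fix $(\mu,r,y,g)$. The dual vector lies in the affine space $\mathcal A$ of vectors that have the prescribed coordinates outside $\mathcal B$ and satisfy $\mathbf 1^Ta=g^Ta=0$. Write $\mathcal A=\{a_0+Ot:t\in\mathbb R^{K-1}\}$, where $O^TO=I$ and $O^Ta_0=0$. Then
$$
|\det\mathbf Z_{\mathcal B}|=J\,|\det(O^T\mathbf X_2)|,\qquad J^2=\sum_{\{i,j\}\subset\mathcal B}(g_i-g_j)^2 .
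$$
The remaining equation $\mathbf X_2^Ta=0$ reads $\mathbf X_2^Ta_0=-\mathbf X_2^TOt$. Changing variables from $\mathbf X_2^Ta_0$ to $t$ gives, for any $\Theta\ge0$,
$$
E\,\Theta(a,\mathbf X_2)=\int_{\mathcal A}(2\pi|a|^2)^{-(K-1)/2}\,E\{|\det(O^T\mathbf X_2)|\,\Theta(a,\mathbf X_2)\mid\mathbf X_2^Ta=0\}\,da .
$$
Under the conditioning, $\mathbf X_2=P_a\widetilde{\mathbf X}$ with $\widetilde{\mathbf X}$ standard Gaussian. A squared Gaussian determinant is a product of independent chi-square variables. Since $\det(O^TP_aO)\le1$,
$$
E\det(O^TP_a\widetilde{\mathbf X})^4\le\prod_{j=1}^{K-1}j(j+2)\le(K!)^2 .
$$
Let $p$ be the probability of $\mathcal E$ with respect to $\widetilde{\mathbf X}$, all other variables being fixed. By the Cauchy–Schwarz inequality,
$$
P(\mathcal E)\le|\mathbb S^{K-1}|K!\sum_{\mathcal B}\int\frac{r^{K-1}\sqrt p}{(2\pi|a|^2)^{(K-1)/2}}\prod_{i=1}^n\phi(g_i)f(y_i)\;J\,da\,dg\,dy_{\mathcal B^c}\,d\mu\,dr. \tag{9}
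$$
Here $\phi$ is the standard normal density, $y_i=\mu+rg_i$ on $\mathcal B$, and $a$ ranges over $\mathcal A\cap[\tau-1,\tau]^n$.

*Step iii.* Complementary minors of an orthogonal matrix have equal absolute values. Projecting $\mathcal A$ onto the coordinates in $\mathcal B\setminus\{i,j\}$ therefore multiplies volume by $|g_i-g_j|/J$. Consequently
$$
J\,da=\sum_{\{i,j\}\subset\mathcal B}|g_i-g_j|\prod_{k\in\mathcal B\setminus\{i,j\}}da_k .
$$
Since $g^Ta=0$, we also have $\prod_k\phi(g_k)=e^{\lambda^2|a|^2/2}\prod_k\phi(\lambda a_k-g_k)$.

The measure $\mathbb Q$ has density $f(y)\phi(\lambda a-g)$ with respect to $dy\,dg$ where $y\ne\mu+rg$. It has density $c\,f(y)\phi(\lambda a-g)$ with respect to $da\,dg$ where $y=\mu+rg$.

Split (9) according to the pair $\{i,j\}$ and the $O(n^2)$ possible values of $\lambda$. After summation over $\mathcal B\supset\{i,j\}$, the other $n-2$ observations are integrated against a measure bounded by $c^{-(K-1)}\mathbb Q^{\otimes(n-2)}$. Because $c=\lambda r$, the remaining constant is
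$$
|\mathbb S^{K-1}|\,K!\,(2\pi\lambda^2|a|^2)^{-(K-1)/2}e^{\lambda^2|a|^2/2}.
$$
We have $\sqrt K\le\lambda|a|\le\sqrt K+n^{-3/2}$. Stirling's formula gives $|\mathbb S^{K-1}|\le C\sqrt K(2\pi e/K)^{K/2}$ and $K!\le C\sqrt K(K/e)^K$. The exponential factors cancel, and the constant is $O(K^{3/2})$.

The two exceptional observations carry a weight of at most $C\phi(g_i)\phi(g_j)e^{C|g_i|+C|g_j|}$. We conclude that
$$
P(\mathcal E)\le n^C\sup_{\mu,r,\lambda}E\sqrt p .
$$
In this expectation, $n-2$ triples are i.i.d. from $\mathbb Q$. The other two have $|a_i|\le1$, and their $g_i$ have Gaussian tails.

It therefore suffices to prove the three statements in this model. Part (a) is a Gaussian tail bound. Part (b) is Bernstein's inequality after truncation at $|g|=\log n$. For (c), write $u^T\mathbf X\mathbf X^Tu'=(g^Tu)(g^Tu')+(\widetilde{\mathbf X}^TP_au)^T(\widetilde{\mathbf X}^TP_au')$. The second term is a sum of $K-1$ independent products of Gaussian variables, and Bernstein's inequality applies again. ∎

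**Proof of Lemma 3.** Let $F_r$ and $f_r$ be the distribution function and density of $y+r\zeta$ under $\mathbb Q$. Put $\bar f=\int_{\tau-1}^{\tau}f_r(\mu+ct)\,dt$ and $\zeta_i=\lambda a_i-g_i$. Directly and by Gaussian integration by parts,
$$
\mathbb Qa=\tau-\int_{\tau-1}^{\tau}F_r(\mu+ct)\,dt,\qquad\mathbb Q(\zeta a)=r\bar f. \tag{10}
$$

*Step i (The slope).* All fitted values are within $O_\prec(\sqrt\kappa)$ of $q$, so w.o.p. $a=\psi$ outside $\mathcal I$. Since $a$ sums to zero, $\widetilde\psi$ is obtained from $a$ by averaging over $\mathcal I$. Thus $a^\circ=a-\widetilde\psi$ is supported on $\mathcal I$ and is orthogonal to $\widetilde\psi$. Hence $|a|^2-|\widetilde\psi|^2=|a^\circ|^2\prec nw$. Define
$$
a_*=\sqrt K|a|,\qquad\varrho=\frac{|\widetilde\psi|^2}{|a|^2},\qquad\chi=\frac{|G|^2}{K|\widetilde\psi|^2},\qquad\vartheta=\frac{nr\bar f}{a_*}.
$$
Then $\varrho=1+O_\prec(w)$. Since $G$ is Gaussian given $y$, also $\chi=1+O_\prec(K^{-1/2})$.

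We compute $g^T\widetilde\psi$ in two ways. First, $g^Ta=0$ gives $g^T\widetilde\psi=\zeta^Ta^\circ-\lambda|a^\circ|^2$. By Lemma 2(b) and (10),
$$
\sum_{i\in\mathcal I}\zeta_i\prec\sqrt{nw},\qquad\sum_{i\in\mathcal I}\zeta_ia_i=nr\bar f+O_\prec(\sqrt{nw}).
$$
In the second formula, the region $|y-q|>w$ contributes negligibly to $\mathbb Q(\zeta a)$. Indeed, on that region $a$ is a function of $y$ unless $r|\zeta|>w/2$. It follows that
$$
g^T\widetilde\psi/a_*=\vartheta-(1-\varrho)+O_\prec(\sqrt{w/K}). \tag{11}
$$

Second, $|P_a\widetilde\psi|^2=\varrho(1-\varrho)|a|^2$. Lemma 2(c) therefore gives
$$
\varrho\chi=(g^T\widetilde\psi/a_*)^2+\varrho(1-\varrho)+O_\prec(w/\sqrt K).
$$
Since $\vartheta>0$, (11) excludes the negative root. Hence
$$
g^T\widetilde\psi/a_*=\varrho\sqrt\chi+O_\prec(w/\sqrt K),\qquad\vartheta=\sqrt\chi+O_\prec(\sqrt{w/K}). \tag{12}
$$
Now $b^TG=r\,g^T\widetilde\psi$, $|G|^2=a_*^2\varrho\chi$ and $n\bar fr=\vartheta a_*$. Substituting (12) into $b^TG/|G|^2$ and into $|b^\perp|^2=r^2-(b^TG)^2/|G|^2$ proves both statements about $b$.

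*Step ii (The dual vector).* By (12), $nc\bar f=\lambda\vartheta a_*=K+O_\prec(\sqrt K)$. Since $\mathbf 1^Ta=0$,
$$
n\tau(1-\tau)-|a|^2=\sum_i(\tau-a_i)(a_i-\tau+1).
$$
The summand lies in $[0,1]$ and has $\mathbb Q$-mean
$$
c\int_{\tau-1}^\tau(\tau-t)(t-\tau+1)f_r(\mu+ct)\,dt=c\bar f\{1/6+O(c)\}.
$$
Lemma 2(b) gives the expansion of $|a|^2$.

*Step iii (The intercept).* We have $\sum_i(a_i-\psi_i)=-n\bar\psi$, $\mathbb Q\psi=0$ and $\mathbb Q(a-\psi)^2\prec\sqrt\kappa$. Lemma 2(b) thus yields $\mathbb Qa=-\bar\psi+O_\prec(\kappa^{1/4}n^{-1/2})$. Expand (10) and the definition of $\bar f$ around $q$. With $f$ and its derivatives evaluated at $q$,
$$
\mu+c(\tau-\tfrac12)-q=\frac{\bar\psi}{f}-\frac{r^2f'}{2f}+O_\prec(\kappa^2+\kappa^{1/4}n^{-1/2}),
$$
$$
\bar f=f\{1+\tfrac12r^2(\log f)''\}+O_\prec(\kappa^{3/2}+n^{-1/2}).
$$
By Steps i and ii, $r^2$ and $c$ equal $\kappa\tau(1-\tau)/f^2$ and $\kappa/f$, up to factors $1+O_\prec(\kappa+K^{-1/2})$. This proves the expansion of $\bar f$. It also proves (3) for $\mu$, with
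$$
\Upsilon(\tau)=-\frac{\tau(1-\tau)f'}{2f^3}-\frac{\tau-1/2}{f}.
$$
Finally, $\bar x^Tb=-rn^{-1}\sum_i\zeta_i\prec\sqrt{\kappa/n}$ by Lemma 2(b). ∎

**Proof of Lemma 4.** We apply Lemma 2 at level $\tau_-$, in the notation of Lemma 1(c). Put $u=\psi^\circ-a$, so that $\mathbf Z^T\psi^\circ=\mathbf Z^Tu$. Then $u_i=2h_\ell-\iota_i$ with $\iota_i\in[0,1]$. Except at the $K+1$ interpolated points, $\iota_i$ is the indicator that the residual lies in $(0,\Delta]$.

Under $\mathbb Q$ we have $\psi^\circ=\tau_+-1(y+r\zeta\le t_0)$, where $t_0=\mu+\Delta+c\tau_-$. By (10),
$$
\mathbb Qu=2h_\ell-F_r(t_0)+\int_{\tau_--1}^{\tau_-}F_r(\mu+ct)\,dt\prec\kappa+h\sqrt\kappa,
$$
$$
\mathbb Q(\zeta u)=r\{f_r(t_0)-\bar f\}\prec h\sqrt\kappa .
$$
In particular, $\mathbb Q|u|=O(h)$ w.o.p. Hence $\lambda\mathbb Q(au)\prec h\sqrt\kappa$ and $\mathbb Q\{(1+g^2)u^2\}\prec h$. Lemma 2(b) gives
$$
|\mathbf 1^Tu|+|g^Tu|\prec K+nh\sqrt\kappa+\sqrt{nh}.
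$$
The right side is smaller than $\sqrt{nKh}$ by a power of $n$.

It follows that $\sum_i\iota_i=2nh_\ell\{1+o_p(1)\}$. Since $\sum_i\iota_i^2=\sum_i\iota_i+O(K)$, we obtain $|u|^2=2nh_\ell\{1+o_p(1)\}$ and $\sum_i|u_i|=O_p(nh)$. Consequently $|P_au|^2=2nh_\ell\{1+o_p(1)\}$. Moreover, $u^TP_a\psi_k=O_p(nh)$, where $\psi_k$ is the vector $\psi$ at level $\tau_k$.

Now use Lemma 2(c) and $|g^T\psi_k|\le|\mathbf X^T\psi_k|=O_p(\sqrt{nK})$. This gives
$$
|\mathbf X^Tu|^2=2nKh_\ell\{1+o_p(1)\},\qquad u^T\mathbf X\mathbf X^T\psi_k=o_p(nK\sqrt h).
$$
By Lemma 1,
$$
d_\ell v_\ell=\frac{\mathbf X^Tu}{nf_\ell}+o_p(\sqrt{\kappa h}),\qquad d_\ell=\frac{2h_\ell}{f_\ell}\{1+o_p(1)\},\qquad b_k=\frac{\mathbf X^T\psi_k}{nf_k}+o_p(\sqrt\kappa).
$$
Both claims follow. ∎

**Proof of Lemma 5.** We compare $\widehat\theta=\widehat\theta(\tau)$ with a stable approximation. Let $\theta_0=\theta_\tau$ and $j_0=\lceil\log^2n\rceil$, and define the proximal iterates
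$$
\theta_{j+1}=\arg\min_\theta\{\mathcal L_\tau(\theta)+n|\theta-\theta_j|^2/2\},\qquad j<j_0 .
$$
Let $\theta_j^{(i)}$ be the same iterates computed without observation $i$.

*Step i (Stability and convergence).* Proximal maps are nonexpansive. Deleting a term that is $|z_i|$-Lipschitz moves each minimizer by at most $|z_i|/n$. Hence $|\theta_j-\theta_j^{(i)}|\le j|z_i|/n$, and so $z_i^T(\theta_j-\theta_j^{(i)})\prec\kappa$.

The distance $|\theta_j-\widehat\theta|$ is nonincreasing, and $n(\theta_j-\theta_{j+1})$ is a subgradient at $\theta_{j+1}$. By Lemma 1(a), w.o.p.
$$
\{1+f(q)/2\}|\theta_{j+1}-\widehat\theta|\le|\theta_j-\widehat\theta|\quad\text{whenever }|\theta_{j+1}-\widehat\theta|\ge n^\epsilon\kappa .
$$
Thus $|\theta_{j_0}-\widehat\theta|\prec\kappa$. The same holds without observation $i$. Since $x_i$ is independent of the reduced sample,
$$
z_i^T(\theta_{j_0}-\widehat\theta^{(i)})\prec\kappa,\qquad\max_{i,j}|z_i^T\theta_j-q|\prec\sqrt\kappa. \tag{13}
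$$

*Step ii (Distant observations).* Linearize the loss of all observations with $|y_i-q|>1$, as in Step 3 of the proof of Theorem 2. By (13) and Lemma 2(a), w.o.p. this changes neither $\widehat\theta$ nor the iterates.

The linearized objective involves the rows with $y_i>q+1$ only through their mean $\bar x_+$, and $|\bar x_+|\le1$ w.o.p. For such a row, given $y$, the vector $x_i-\bar x_+$ is centered Gaussian with covariance at most $I$. It is independent of the linearized objective. Hence $z_i^T(\widehat\theta-\theta_{j_0})\prec\kappa$. The rows with $y_i<q-1$ are treated in the same way. Together with (13), this proves the claim on the event $|y_i-q|>1$.

*Step iii (The remaining observations).* The function $\rho_\tau(y-t)$ has decreasing differences in $(y,t)$. The fitted value $z_i^T\widehat\theta$ is therefore nondecreasing in $y_i$, whereas $\widehat\theta^{(i)}$ does not depend on $y_i$.

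Replace $y_i$ by an independent draw from $f$ conditioned on $(q+1,\infty)$. When $y_i\le q+1$, this can only increase $z_i^T(\widehat\theta-\widehat\theta^{(i)})$. The modified sample has the law of the original one conditioned on an event of fixed positive probability, so Step ii applies to it. This gives the upper bound. Conditioning on $(-\infty,q-1)$ gives the lower bound. A union bound over $i$ completes the proof. ∎

## References

[1] D. Amelunxen, P. Bürgisser, Intrinsic volumes of symmetric cones and applications in convex programming, Math. Program. 149 (2015) 105–130.

[2] K. Asgari, A. Montanari, B. Saeed, Local minima of the empirical risk in high dimension: General theorems and convex examples, arXiv:2502.01953.

[3] Y. Bai, S. Mei, H. Wang, C. Xiong, Understanding the under-coverage bias in uncertainty estimation, Adv. Neural Inf. Process. Syst. 34 (2021).

[4] G. Bassett, R. Koenker, An empirical quantile function for linear models with iid errors, J. Amer. Statist. Assoc. 77 (1982) 407–415.

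[5] E. Bofinger, Estimation of a density function using order statistics, Austral. J. Statist. 17 (1975) 1–7.

[6] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013. (Source for the Bernstein and Gaussian concentration inequalities used in Section 5.)

[7] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: A survey of some recent advances, ESAIM Probab. Stat. 9 (2005) 323–375.

[8] H. Cardot, C. Crambes, P. Sarda, Quantile regression when the covariates are functions, J. Nonparametr. Stat. 17 (2005) 841–856.

[9] M. D. Cattaneo, M. Jansson, W. K. Newey, Inference in linear regression models with many covariates and heteroscedasticity, J. Amer. Statist. Assoc. 113 (2018) 1350–1361.

[10] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, B. Yu, On robust regression with high-dimensional predictors, Proc. Natl. Acad. Sci. USA 110 (2013) 14557–14562.

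[11] I. Gibbs, J. J. Cherian, E. J. Candès, Correcting the coverage bias of quantile regression, arXiv:2511.00820.

[12] P. Hall, S. J. Sheather, On the distribution of a studentized quantile, J. R. Stat. Soc. Ser. B 50 (1988) 381–391.

[13] M. Hardt, B. Recht, Y. Singer, Train faster, generalize better: Stability of stochastic gradient descent, Proc. 33rd Int. Conf. Mach. Learn. (2016) 1225–1234.

[14] X. He, X. Pan, K. M. Tan, W.-X. Zhou, Smoothed quantile regression with large-scale inference, J. Econometrics 232 (2023) 367–388.

[15] X. He, Q.-M. Shao, On parameters of increasing dimensions, J. Multivariate Anal. 73 (2000) 120–135.

[16] W. Hendricks, R. Koenker, Hierarchical spline models for conditional quantiles and the demand for electricity, J. Amer. Statist. Assoc. 87 (1992) 58–68.

[17] K. Kato, Estimation in functional linear quantile regression, Ann. Statist. 40 (2012) 3108–3136.

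[18] R. Koenker, G. Bassett, Regression quantiles, Econometrica 46 (1978) 33–50.

[19] R. Koenker, G. Bassett, Robust tests for heteroscedasticity based on regression quantiles, Econometrica 50 (1982) 43–61.

[20] J. Läuter, Exact t and F tests for analyzing studies with multiple endpoints, Biometrics 52 (1996) 964–970.

[21] M. Li, K. Wang, A. Maity, A.-M. Staicu, Inference in functional linear quantile regression, J. Multivariate Anal. 190 (2022) 104985; arXiv:1602.08793.

[22] R. J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.

[23] X. Pan, W.-X. Zhou, Multiplier bootstrap for quantile regression: Non-asymptotic theory under random design, Inf. Inference 10 (2021) 813–861.

[24] S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, Ann. Statist. 16 (1988) 356–366.

[25] S. Portnoy, Nearly root-n approximation for regression quantile processes, Ann. Statist. 40 (2012) 1714–1736.

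[26] A. H. Welsh, On M-processes and M-estimation, Ann. Statist. 17 (1989) 337–361.
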